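# The Exact Extra Memory That Makes Online Buffer Management with Class Segregation 1-Competitive

Claude

*Autonomous unpublished manuscript*

**Abstract:** A switch with class segregation has $m$ queues, one for each packet value $0<v_1<\cdots<v_m$. We determine exactly which queue sizes $C_1,\dots,C_m$ allow an online algorithm to earn as much as an optimal offline algorithm with queue sizes $B_1,\dots,B_m$. This is possible if and only if
$$\sum_{j\in J}C_j\ \ge \sum_{i,j\in J,\ i\le j}B_j\qquad\text{for every set } J \text{ of queues.}$$
The condition does not depend on the values. When it holds, a deterministic algorithm that knows only their order transmits at least as many packets of *every* class as the optimum. When it fails, even randomized algorithms have competitive ratio bounded away from 1.

If $C_j=sB_j+O(\log m)$ with $1\le s\le m$ (the additive term is specified below), the fraction of the optimum lost by the best online algorithm is $\Theta(1/s-1/m)$ in the worst case over values and sizes. We find its exact limit as $m\to\infty$. Finally, if $n$ queues of equal size carry $m$ distinct values, a factor $\Theta(m+\log n)$ in memory is necessary and sufficient for 1-competitiveness.

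**Key Words:** Online Algorithms, Competitive Ratio, Buffer Management, Class Segregation, Resource Augmentation, Supermodularity.

## 1 Introduction

A switch that supports Quality of Service commonly keeps each class of traffic in its own queue and serves the queues by strict priority. This policy is called GREEDY. Al-Bawani and Souza [3] proved that it is $(1+r)$-competitive for queues of equal size, where $r=\max_i v_i/v_{i+1}$. Itoh and Yoshimoto [11] extended the bound to arbitrary sizes and showed that it is then tight.

Once the sizes may differ, they become design parameters. A designer cannot give the scheduler knowledge of the future, but can give it memory. How much memory, and in which queues, makes up for the missing knowledge completely? For one queue per class, we answer this question exactly, for all values and all sizes.

### 1.1 Multi-Queue Buffer Management with Extra Memory

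There are queues $Q_1,\dots,Q_m$ and values $0<v_1<\cdots<v_m$. A packet of *class* $j$ has value $v_j$ and can be stored only in $Q_j$. The input is a finite sequence $\sigma$ of *arrive* and *send* events. At an arrive event one packet is accepted or rejected, and it must be rejected if its queue is full. At a send event at most one stored packet is transmitted. Packets that remain after $\sigma$ are transmitted later, so the *benefit* $\mathrm{ALG}(\sigma)$ is the total value accepted.

The optimal offline algorithm OPT has integer queue sizes $B_j\ge1$, and the online algorithm has integer queue sizes $C_j$. The model of [11] is the case $C=B$. An algorithm has *loss* at most $\varepsilon$ if $\mathbb E[\mathrm{ALG}(\sigma)]\ge(1-\varepsilon)\mathrm{OPT}(\sigma)$ for all $\sigma$, that is, if it is $1/(1-\varepsilon)$-competitive. Randomized algorithms face an oblivious adversary.

### 1.2 Main Results

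Write $[a,b]=\{a,\dots,b\}$ for sets of indices and $H_n=\sum_{i=1}^n1/i$. For a vector $x$, let $x(J)=\sum_{j\in J}x_j$. Define
$$F(J)=\sum_{i,j\in J,\ i\le j}B_j .$$

**The exact condition.** Our main result (Theorems 3.1 and 4.1) is that a 1-competitive online algorithm exists if and only if
$$C(J)\ge F(J)\qquad\text{for every }J\subseteq[1,m].\tag{1}$$
Under (1), our deterministic algorithm COVER matches OPT in every class separately and uses only the order of the values. If (1) fails, neither randomization nor an additive constant helps.

By Hall's theorem, (1) says that the online memory suffices for the following allocation:

*Each class $j$ gets $B_j$ places in $Q_j$. Each pair of classes $i<j$ gets $B_j$ further places, divided between $Q_i$ and $Q_j$ in any way.*

Hence the least total memory is exactly $\sum_j jB_j$. Both $C_j=jB_j$ and $C_j=B_j+\cdots+B_m$ attain it. If all $B_j$ equal $B$ and all $C_j$ equal $C$, the condition is $C\ge(m+1)B/2$. The smallest common enlargement factor that works for all size vectors is exactly $m$.

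**Strict priority.** GREEDY is 1-competitive if and only if $C_j\ge B_j+\cdots+B_m$ for all $j$ (Theorems 3.2 and 4.2). So it can be optimal with the least possible total memory, but for only one division of that memory. Enlarging all queues by a fixed factor does not bring its worst-case ratio below $1+r$.

**Less memory.** For real $s\ge1$, give the online algorithm the sizes $C_j=\lfloor sB_j+H_m\rfloor$. The additive term pays for rounding and is negligible for large queues. Let $\ell(m,s)$ be the supremum, over all values and sizes $B_j$, of the best loss of a deterministic online algorithm. We prove (Theorems 3.3 and 4.3) that
$$\frac17\Big(\frac1s-\frac1m\Big)\le\ell(m,s)\le2\Big(\frac1s-\frac1m\Big)\quad(1\le s\le m),\qquad \lim_{m\to\infty}\ell(m,s)=\frac1{N(s)} .$$
Here $N(s)$ is the expected number of independent uniform samples from the unit interval needed for their sum to exceed $s$. For example, $N(1)=e$ and $N(2)=e^2-e$. The lower bounds also hold for randomized algorithms.

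**Several queues per class.** In the general model of [3], several queues may carry the same value. Suppose that $n$ queues carry exactly $m$ distinct values, each queue having offline size $B$ and online size $C$. The least $C$ that admits a 1-competitive algorithm satisfies (Theorems 3.4 and 4.4)
$$\max\Big\{\frac{m+1}2,\,H_n\Big\}B\ \le\ C\ \le\ mB+\lceil(B+1)(H_n-1)\rceil .$$
It is therefore $\Theta((m+\log n)B)$.

We do not determine the exact optimal ratio of each individual configuration that violates (1).

### 1.3 Related Works

Earlier analyses of class segregation take $C=B$. Besides the bounds above, [3] gives the deterministic lower bound $2-v_m/\sum_iv_i$ for queues of size one. Kawahara, Kobayashi and Maeda [12] found the exact ratio of GREEDY for equal sizes.

Extra memory has been studied for $n$ equal queues with unit values. Albers and Schmidt [2] obtained the ratio $1+1/s$ for queues enlarged by a factor $s$. Bar-Noy et al. [6] and Fleischer and Koga [10] showed that a factor $\Theta(\log n)$ is necessary and sufficient to lose no packet whenever OPT loses none. With several values, matching OPT is harder, because the packets that OPT drops may depend on much later arrivals.

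**Table 1: Extra memory in multi-queue switches**

| Model | Memory needed to match OPT | Ratio with factor $s$, many queues |
|---|---|---|
| Unit values, $n$ equal queues | factor $\Theta(\log n)$ on loss-free inputs [6, 10] | at most $1+1/s$ [2]; $e/(e-1)$ for $s=1$ and large queues [5, 7] |
| $m$ values, $m$ queues of any sizes (this paper) | exactly Condition (1) | $N(s)/(N(s)-1)$ for large queues |
| $m$ values, $n$ equal queues (this paper) | factor $\Theta(m+\log n)$ | — |

We use several known ideas.

- The description of schedules by matchings comes from Azar and Richter [4] and Azar and Litichevskey [5]. The rounding in Lemma 3.3 follows [5].
- Lemma 3.2 is a primal–dual water-filling argument as in Buchbinder, Jain and Naor [8]. Its case $s=1$ is essentially [5] combined with vertex-weighted online matching [1, 8].
- The harmonic invariants, and the bound $H_nB$ in Theorem 4.4, go back to [6, 9, 10].
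- The recursive adversary in Theorem 4.3 extends the one that Bienkowski [7] built for $s=1$.

## 2 Preliminaries

### 2.1 Notations and Terminologies

Put $v_0=0$, $g_k=v_k-v_{k-1}$ and $L_k=\sum_{j>k}B_j$. For the online algorithm under discussion, $A_j$ and $S_j$ are the numbers of class-$j$ packets accepted and sent so far. The length of $Q_j$ is $x_j=A_j-S_j$, and we let $X_k=\sum_{j\ge k}x_j$. We will use the identity
$$\sum_{j=1}^m v_jA_j=\sum_{k=1}^m g_k\sum_{j\ge k}A_j.\tag{2}$$

We abbreviate $J\cup\{j\}$ to $J+j$. A set function $D$ is *supermodular* if $D(J\cup J')+D(J\cap J')\ge D(J)+D(J')$ for all $J,J'$. Equivalently, the *second difference*
$$D(Y+i+j)-D(Y+i)-D(Y+j)+D(Y)$$
is nonnegative for every set $Y$ and all distinct $i,j\notin Y$.

Consider a bipartite graph with packets on one side and *slots* on the other. The *value* of a matching is the total value of its packets. Its *profile* is the vector that counts its packets by class. Let $\nu_k$ be the largest size of a matching that uses only classes $\ge k$, with $\nu_{m+1}=0$.

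**Lemma 2.1:** *(a) Every matching of maximum value has profile $(\nu_j-\nu_{j+1})_{j\in[1,m]}$, which we call the optimal profile. (b) Adding one slot leaves the optimal profile unchanged or increases exactly one coordinate by one.*

**Proof:** (a) Add the classes in decreasing order and augment to a maximum matching after each. Augmentation keeps matched packets matched, so the result has $\nu_k$ packets of classes $\ge k$ for all $k$ simultaneously. By (2) and $g_k>0$, the matchings with this property are exactly those of maximum value.

(b) Let $M$ and $M'$ have maximum value before and after the addition. Let $P$ be the component of $M\triangle M'$ that contains the new slot, possibly empty. Every other component can be switched in both $M$ and $M'$, so switching it does not change the value. Hence $M\triangle P$ has maximum value in the new graph.

Starting from the new slot, the path $P$ enters each of its packets by an edge of $M'$. Thus $M\triangle P$ covers every packet that $M$ covers, and in addition at most the last vertex of $P$. ∎

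### 2.2 Overview for COVER

At a given moment, a class-$j$ packet is *current* if it is among the last $B_j$ arrivals of class $j$. For $J\subseteq[1,m]$, the graph $G(\sigma,J)$ has the packets of $\sigma$ on one side and two kinds of slots on the other:

- Each send event of $\sigma$ is joined to the packets that are current at that event.
- For each $j\notin J$, each class-$j$ packet that is current at the end of $\sigma$ is joined to a private slot, its *cell*.

Let $a(J)$ be the optimal profile of $G(\sigma,J)$, with coordinates $a_j(J)$, and define
$$h(J)=\sum_{j\in J}a_j(J),\qquad A^*=a(\emptyset).$$
Informally, $h(J)$ is the service that OPT would have given to the queues in $J$ had it known that a burst was about to fill them.

**Lemma 2.2:** *Every optimal offline schedule for $\sigma$ accepts exactly $A_j^*$ packets of class $j$.*

**Proof:** We show that schedules with sizes $B$ and matchings of $G(\sigma,\emptyset)$ have the same profiles. Given a matching, accept its packets and send each at its send event, or after $\sigma$ if it is matched to its cell. Only current packets are ever stored, so no queue overflows.

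Conversely, take a schedule and a class $j$. Let $p$ be the number of class-$j$ arrivals so far and $b\le B_j$ the length of $Q_j$. Whenever $Q_j$ is about to be served, match the send event to arrival number $p-b+1$, which is current. The quantity $p-b$ never decreases and grows at each such event, so these packets are distinct. At the end, match the last $b$ arrivals to their cells. ∎

Assume (1), and define the *deficit* of $J$ by
$$D(J)=h(J)-S(J)-\big(C(J)-F(J)\big).$$

**Algorithm COVER.** At an arrive event, accept the packet if there is room. At a send event, first append the event to $\sigma$ and update $h$. Call $J$ *critical* if now $D(J)>0$. If critical sets exist, serve a nonempty queue that belongs to all of them. Otherwise serve any nonempty queue.

We will show that the required queue always exists. The reason is that $h$ fails to be supermodular by at most $B_j$ on each pair $i<j$, and $F$ supplies exactly this amount.

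## 3 Upper Bounds

This section proves four theorems.

**Theorem 3.1:** *If (1) holds, then on every sequence COVER accepts at least as many packets of each class as OPT. It uses only the order of the values, and each decision takes time polynomial in the size of the input so far.*

**Theorem 3.2:** *If $C_k\ge B_k+\cdots+B_m$ for all $k$, then GREEDY is 1-competitive.*

**Theorem 3.3:** *For all $s\ge1$ we have $\ell(m,s)\le1/N(s)$. For $1\le s\le m$ we have $\ell(m,s)\le2(1/s-1/m)$.*

**Theorem 3.4:** *Suppose that $n$ queues of offline size $B$ carry $m$ distinct values, one value per queue. Then some deterministic online algorithm with queues of size $C=mB+\lceil(B+1)(H_n-1)\rceil$ is 1-competitive.*

Theorem 3.1 rests on the following lemma.

**Lemma 3.1:** *Under (1), COVER is well defined. After every event, $D(J)\le0$ for all $J$ and $A_j\ge A_j^*$ for all $j$.*

### 3.1 Proofs of Lemma 3.1 and Theorem 3.1

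We need two claims, which are proved in Section 3.2.

**Claim 3.1:** *For every $J$ and $j$:*

*(a) Appending a send event increases $h(J)$ by at most one and does not change $A^*$.*

*(b) Appending a class-$j$ arrival does not increase $h(J)$. It increases $A_j^*$ by at most one and increases no other coordinate of $A^*$.*

*(c) $a_j(J)\le A_j^*\le h(\{j\})+B_j$.*

**Claim 3.2:** *The function $h+F$ is supermodular, and hence so is $D$.*

We prove the lemma by induction over the events. Initially $A=A^*=0$, and $D(J)=F(J)-C(J)\le0$ by (1).

*Arrive event of class $j$.* By Claim 3.1(b), no deficit increases and only the inequality $A_j\ge A_j^*$ needs checking. It is preserved if COVER accepts the packet. If COVER rejects it, then $A_j=S_j+C_j$. Since $F(\{j\})=B_j$, the inequality $D(\{j\})\le0$ and Claim 3.1(c), both taken after the event, give
$$A_j^*\le h(\{j\})+B_j\le S_j+C_j=A_j .$$

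*Send event.* Neither $A$ nor $A^*$ changes. After $h$ is updated, all deficits are integers not exceeding 1. If no set is critical, there is nothing to prove. If $J$ and $J'$ are critical, Claim 3.2 gives
$$D(J\cap J')\ge2-D(J\cup J')\ge1 .$$
So the intersection $J_0$ of all critical sets is critical. From $D(J_0)=1$ and (1) we obtain $h(J_0)>S(J_0)$. Hence some $j\in J_0$ satisfies
$$S_j<a_j(J_0)\le A_j^*\le A_j,$$
and $Q_j$ is nonempty. Serving any nonempty queue of $J_0$ lowers the deficit of every critical set to 0. This proves Lemma 3.1.

Lemmas 2.2 and 3.1 give the first assertion of Theorem 3.1. By Lemma 2.1(a), $h(J)$ depends only on the order of the values and is computed by bipartite matching. When critical sets exist, $j\in J_0$ if and only if no critical set avoids $j$. So $m+1$ submodular minimizations determine the decision, and each takes polynomial time [13]. ∎

### 3.2 Proofs of Claims

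#### 3.2.1 Proof of Claim 3.1

(a) The event adds one slot to $G(\sigma,J)$, so Lemma 2.1(b) applies. For $J=\emptyset$, every neighbor of the new slot already has a private cell, so the optimal profile does not change.

(b) If $j\in J$, the arrival only adds an isolated vertex. If $j\notin J$, it deletes at most one cell, that of the packet which ceases to be current. By Lemma 2.1(b), the deletion increases no coordinate of $a(J)$. The arrival also adds an isolated edge between the new packet and its cell. This adds one to coordinate $j$, which is not counted in $h(J)$. Taking $J=\emptyset$ gives the assertion on $A^*$.

(c) The graph $G(\sigma,J)$ arises from $G(\sigma,\emptyset)$ by deleting slots, and at most $B_j$ of them if $J=\{j\}$. Both inequalities follow from Lemma 2.1(b). ∎

#### 3.2.2 Proof of Claim 3.2

Fix $i<j$. For any set $Y$ with $j\notin Y$, the graph $G(\sigma,Y+j)$ arises from $G(\sigma,Y)$ by deleting at most $B_j$ slots. By Lemma 2.1(b), the number
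$$d(Y)=\sum_{k\in Y+j}\big(a_k(Y)-a_k(Y+j)\big)$$
satisfies $0\le d(Y)\le B_j$. By the definition of $h$,
$$h(Y+j)-h(Y)=a_j(Y)-d(Y).\tag{3}$$

Now suppose also that $i\notin Y$. The graphs $G(\sigma,Y)$ and $G(\sigma,Y+i)$ differ only in cells of class $i<j$. They have the same $\nu_j$ and $\nu_{j+1}$, so $a_j(Y+i)=a_j(Y)$. Subtracting (3) for $Y$ from (3) for $Y+i$ gives
$$h(Y+i+j)-h(Y+i)-h(Y+j)+h(Y)=d(Y)-d(Y+i)\ge-B_j .$$
The corresponding second difference of $F$ equals $B_j$, so $h+F$ is supermodular. The remaining terms of $D$ are additive. ∎

### 3.3 Proof of Theorem 3.2

For a block $I$ of consecutive events, let $\alpha_k(I)$ and $\alpha_k^*(I)$ count the packets of classes $\ge k$ accepted during $I$ by GREEDY and by OPT. Let $X_k(I)$ be the value of $X_k$ at the start of $I$. We show by downward induction on $k$ that every block satisfies
$$\alpha_k^*(I)\le X_k(I)+\alpha_k(I).\tag{4}$$
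The theorem follows from (4) for $I=\sigma$ and (2). For $k=m+1$ both sides vanish.

Delete from $I$ the send events at which $X_k=0$. This cuts $I$ into pieces, and each piece that follows a deleted event starts with $X_k=0$. It suffices to prove (4) for each piece. We may therefore assume that GREEDY sends a packet of class $\ge k$ at every send event of $I$.

If GREEDY rejects no class-$k$ packet in $I$, then (4) follows from the case $k+1$. Otherwise split $I$ into $I'$ and $I''$ just after the last such rejection, and let $t$ be the number of send events in $I'$. Since $Q_k$ is full at the end of $I'$,
$$X_k(I)+\alpha_k(I')=t+C_k+X_{k+1}(I'').$$
On the other hand, $\alpha_k^*(I')\le t+B_k+\cdots+B_m\le t+C_k$. In $I''$ GREEDY accepts all class-$k$ packets, so the case $k+1$ gives $\alpha_k^*(I'')\le X_{k+1}(I'')+\alpha_k(I'')$. Adding the last two inequalities proves (4). ∎

### 3.4 Proof of Theorem 3.3

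For independent uniform $U_1,U_2,\dots$ and $u\ge0$, we have $N(u)=\sum_{t\ge0}\Pr[U_1+\cdots+U_t\le u]$. This function is continuous and strictly increasing, with $N(0)=1$. Wald's identity gives $N(u)\ge2u$, and conditioning on $U_1$ gives
$$N(u)=1+\int_{\max\{u-1,0\}}^{u}N(y)\,dy.\tag{5}$$

A *fractional* algorithm may accept any fraction of an arriving packet, and may send fractions of total size at most one at a send event.

**Lemma 3.2:** *Some fractional online algorithm with queue sizes $sB_j$ has loss at most $1/N(s)$.*

**Lemma 3.3:** *For every deterministic fractional online algorithm with sizes $sB_j$, some deterministic online algorithm with sizes $\lfloor sB_j+H_m\rfloor$ accepts at least as much of every class.*

The two lemmas give $\ell(m,s)\le1/N(s)$. If $s\le m/2$, this is at most $1/(2s)\le1/s-1/m$. If $s=m$, Theorem 3.1 gives loss 0, because $F(J)\le mB(J)$.

For $m/2<s<m$, put $\lambda=2(m-s)/m$. Take $\lambda$ times the decisions of the algorithm of Lemma 3.2 for the factor $m/2$, plus $1-\lambda$ times those of COVER with sizes $mB_j$. This is a fractional algorithm with sizes $sB_j$. Its loss is at most
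$$\frac{\lambda}{N(m/2)}\le\frac{2(m-s)}{m^2}\le2\Big(\frac1s-\frac1m\Big).$$
Lemma 3.3 completes the proof. ∎

#### 3.4.1 Proof of Lemma 3.2

Let $c=N(s)/(N(s)-1)$ and $f(y)=c-(c-1)N(s-y)$ for $0\le y\le s$. The function $f$ increases strictly and continuously from $f(0)=0$ to $f(s)=1$. By (5),
$$1-f(y)+\int_y^{\min\{y+1,s\}}f=c\,\min\{1,s-y\}.\tag{6}$$

Divide $Q_j$ into $B_j$ *lanes* of size $s$, and assign the class-$j$ arrivals to them cyclically. A packet is then current exactly while it is the latest arrival of its lane. An arrival raises the load $y$ of its lane to $\min\{y+1,s\}$. The *price* of a lane of class $j$ with load $y$ is $v_jf(y)$.

At send event $t$, choose the least $\beta_t\ge0$ such that lowering all prices to at most $\beta_t$ removes a total load of at most one. Send that load. If $\beta_t>0$, exactly one unit is sent, all of it at prices at least $\beta_t$.

For a packet $p$ of value $w_p$, let $y_p$ be the load of its lane just before $p$ arrives. Consider the sum over all lanes of $v_j\int_0^yf$. It starts at 0, stays nonnegative, and drops by at least $\beta_t$ at event $t$. Therefore
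$$\sum_t\beta_t\le\sum_pw_p\int_{y_p}^{\min\{y_p+1,s\}}f.\tag{7}$$

Let $y'_p$ be the load of the lane of $p$ just before its next arrival, and let $y_p'=0$ if there is none. If $p$ is current at event $t$, the load of its lane after that event is at least $y'_p$. So $w_pf(y'_p)\le\beta_t$, that is,
$$w_p\le\beta_t+w_p(1-f(y'_p)).$$
If $p$ has a cell, then $y_p'=0$ and $w_p=w_p(1-f(y'_p))$. Summing over an optimal matching of $G(\sigma,\emptyset)$ and adding the remaining nonnegative terms gives
$$\mathrm{OPT}(\sigma)\le\sum_t\beta_t+\sum_pw_p(1-f(y'_p)).$$

In each lane the numbers $y'_p$ are a cyclic shift of the numbers $y_p$, since the first arrival finds load 0. By (6) and (7), we get $\mathrm{OPT}(\sigma)\le c\sum_pw_p\min\{1,s-y_p\}$. The last sum is the value accepted, and $1/c=1-1/N(s)$. ∎

#### 3.4.2 Proof of Lemma 3.3

Simulate the fractional algorithm. Let $\tilde A_j$ and $\tilde S_j$ be the amounts it has accepted and sent, and put $z_j=\tilde S_j-S_j$. Accept whenever there is room. At a send event, update $\tilde S$ and serve a queue $i$ with largest $z_i$, provided $z_i>0$. Otherwise stay idle. We maintain
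$$A_j\ge\tilde A_j\ \text{ for all } j,\qquad z(J)\le|J|\,(H_m-H_{|J|})\ \text{ for all nonempty }J .$$

At an arrive event, acceptance preserves both invariants. On a rejection, $z_j\le H_m-1$ gives $A_j=S_j+C_j\ge\tilde S_j+sB_j\ge\tilde A_j$.

At a send event with no positive $z_j$, the invariants are clear. Otherwise $Q_i$ is nonempty, since $S_i<\tilde S_i\le\tilde A_i\le A_i$. If $i\in J$, the event does not increase $z(J)$. If $i\notin J$ and $|J|=k$, then after the update of $\tilde S$,
$$z(J)\le\frac{k}{k+1}\,z(J+i)\le\frac k{k+1}\big((k+1)(H_m-H_{k+1})+1\big)=k(H_m-H_k).\qquad∎$$

### 3.5 Proof of Theorem 3.4

Here $j$ ranges over the $n$ queues, and $V_k$ is the set of queues of value at least $v_k$. Define integers by
$$\phi(0)=0,\qquad\phi(1)=C-mB,\qquad\phi(t+1)=\phi(t)+\lfloor\phi(t)/t\rfloor-B\quad(1\le t<n).$$
From $t$ to $t+1$, the average $\phi(t)/t$ decreases by a positive amount less than $(B+1)/(t+1)$. Hence $\phi(t)\ge0$ for $t\le n$, and the increments of $\phi$ are nonincreasing. Put $\phi_k(t)=\phi(t)+(k-1)Bt$. Each $\phi_k$ is concave, with increments at most $C-B$.

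Call $k$ *overloaded* if $x(J)>\phi_k(|J|)$ for some $J\subseteq V_k$. The algorithm accepts whenever there is room. At a send event, let $\kappa$ be the largest overloaded index, or 1 if there is none. The algorithm serves a longest queue $i$ of $V_\kappa$. This queue is nonempty if $\kappa$ is overloaded.

If $J\subseteq V_\kappa$ has size $t$, omits $i$, and satisfies $x(J)>\phi_\kappa(t)$, then
$$x_i-B>\phi_\kappa(t)/t-B\ge\phi_\kappa(t+1)-\phi_\kappa(t).\tag{8}$$

Let $o_j$ be the length of queue $j$ of OPT. Let $\Lambda_k$ be the number of packets accepted into $V_k$ by the algorithm minus the number accepted into $V_k$ by OPT. We maintain
$$\psi_k(J):=x(J)-o(J)-\phi_k(|J|)\le\Lambda_k\qquad\text{for all }k\text{ and }J\subseteq V_k.\tag{9}$$
This holds initially. For $J=\emptyset$ it gives $\Lambda_k\ge0$, which proves the theorem by (2).

*Arrive event at $j\in V_k$.* The only nontrivial case is that OPT accepts and the algorithm rejects. Then $\Lambda_k$ drops by one, and so does $\psi_k(J)$ for $j\in J$. Before the event we have $x_j-o_j\ge C-B+1$. Thus a set $J$ with $j\notin J$ had $\psi_k(J)\le\psi_k(J+j)-1\le\Lambda_k-1$, and (9) is preserved.

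*Send event.* Let OPT send first, so that $\psi_k\le\Lambda_k+1$ for all $k$. Suppose that $J$ now violates (9) for the index $k$. It suffices to show that $i\in J$. By integrality, $J$ maximizes $\psi_k$ and $\psi_k(J)\ge1$. So $x(J)>\phi_k(|J|)$, and $k\le\kappa$.

If $k=\kappa$ and $i\notin J$, then (8) gives $\psi_k(J+i)>\psi_k(J)$, a contradiction.

If $k<\kappa$, let $P\subseteq V_\kappa$ be an inclusion-minimal maximizer of $x(P)-\phi_\kappa(|P|)$. The maximum is positive, so $i\in P$ by (8). Suppose that $P\not\subseteq J$. Minimality of $P$, the inequality $k<\kappa$ and concavity give, in turn,
$$\begin{aligned}x(P\setminus J)&>\phi_\kappa(|P|)-\phi_\kappa(|P\cap J|)\\&\ge\phi_k(|P|)-\phi_k(|P\cap J|)+B\,|P\setminus J|\\&\ge\phi_k(|J\cup P|)-\phi_k(|J|)+o(P\setminus J).\end{aligned}$$
Then $\psi_k(J\cup P)>\psi_k(J)$, again a contradiction. Hence $i\in P\subseteq J$. ∎

## 4 Lower Bounds

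We first show that (1) is necessary, with an explicit bound on the loss. Define
$$Z([1,m])=\sum_{k=1}^m\frac1{g_k}\Big(v_kL_k+\sum_{j\ge k}v_jB_j\Big).$$
For a nonempty set $J$, let $Z(J)$ be the same expression for the switch that consists of the queues in $J$, renumbered in increasing order of value.

**Theorem 4.1:** *Suppose that a randomized online algorithm satisfies $\mathbb E[\mathrm{ALG}(\sigma)]\ge(1-\varepsilon)\mathrm{OPT}(\sigma)-b$ for all $\sigma$, where $0\le\varepsilon\le1$ and $b$ is independent of $\sigma$. Then for every nonempty $J$,*
$$\varepsilon\ge\frac{F(J)-C(J)}{Z(J)} .$$

**Proof:** We send packets only to queues in $J$, so we may assume that $J=[1,m]$. Then $F(J)=\sum_jjB_j=\sum_{k=0}^{m-1}L_k$.

*The walk.* Consider a random walk on $[0,m]$. From 0 it moves up, and from $m$ it moves down. From any other $k$ it moves up with probability $g_k/(g_k+g_{k+1})$ and down otherwise. Put $\gamma=1/(2\sum_k1/g_k)$. Start the walk in its stationary distribution, which gives state $k$ the mass $\gamma(1/g_k+1/g_{k+1})$, with undefined terms omitted. At every step, each of the moves $k-1\to k$ and $k\to k-1$ then has probability $\gamma/g_k$.

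*The input.* First $B_j$ packets of each class $j$ arrive. Then there are $T$ rounds. A round that starts in state $k$ has three parts:

1. There are $L_k$ send events. If $k\ge1$, each is followed by one class-$k$ arrival.
2. The walk makes a step.
3. If the step was upward, $B_j$ packets of each class $j>k$ arrive.

*The offline algorithm.* An offline algorithm ADV has all queues full between rounds. In a downward round it serves $Q_k$ throughout part 1 and accepts value $v_kL_k$. In an upward round it uses part 1 to empty the queues above $k$, and then accepts value $\sum_{j>k}v_jB_j$. Its expected benefit per round is therefore $\gamma Z(J)$.

*The online algorithm.* In state $k$, let
$$\Phi=\sum_j\min\{v_j,v_k\}\,x_j .$$
The *amortized gain* of ALG is the value it accepts minus the increase of $\Phi$.

In part 1, a send event has amortized gain at most $v_k$, and an arrival has amortized gain 0. In part 3 the state is $k+1$, so the amortized gain is at most $\sum_{j>k}(v_j-v_{k+1})B_j$. Thus parts 1 and 3 together yield at most the benefit of ADV in a downward round, and at most that benefit minus $g_{k+1}L_k$ in an upward round. Their expected amortized gain is at most
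$$\gamma Z(J)-\sum_{k=0}^{m-1}\frac{\gamma}{g_{k+1}}\,g_{k+1}L_k=\gamma\big(Z(J)-F(J)\big).$$

In part 2, a downward step has amortized gain $g_kX_k$, and an upward step has amortized gain $-g_{k+1}X_{k+1}$. Given $k$, the direction is independent of the queue lengths of ALG. Let $p_k$ be the probability of moving down from $k$.

For $0<k<m$ we have $p_kg_k=(1-p_k)g_{k+1}$. Conditional on $k$ and the queue lengths, the expected amortized gain is therefore
$$p_kg_k(X_k-X_{k+1})=p_kg_kx_k\le p_kg_kC_k .$$
The same bound holds for $k=m$, and for $k=0$ the gain is at most 0. Averaging over $k$ gives at most $\sum_k(\gamma/g_k)g_kC_k=\gamma C(J)$.

Since $\Phi$ is bounded, we conclude that
$$\mathbb E[\mathrm{ALG}]\le T\gamma\big(Z(J)-F(J)+C(J)\big)+O(1),\qquad \mathbb E[\mathrm{OPT}]\ge T\gamma Z(J).$$
Letting $T\to\infty$ proves the theorem. ∎

**Theorem 4.2:** *If $C_k<B_k+\cdots+B_m$ for some $k$, then GREEDY is not 1-competitive. Moreover, for $m\ge2$, any fixed $s\ge1$ and $C_j=\lceil sB_j\rceil$, the supremum of its competitive ratio over all sizes $B_j$ is at least $1+r$.*

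**Proof:** If $C_j<B_j$ for some $j$, a burst of $B_j$ class-$j$ packets proves the first assertion. Otherwise let $B_j$ packets of each class $j\ge k$ arrive. Then issue $L_k$ send events, each followed by a class-$k$ arrival. OPT accepts everything by serving $Q_k$. GREEDY never serves $Q_k$ during these events, so it rejects one of the $B_k+L_k>C_k$ packets of class $k$.

For the second assertion we adapt the sequence of [11]. Let $r=v_k/v_{k+1}$, $B_k=1$ and $B_{k+1}=t$. After $t$ packets of class $k+1$, issue $t$ class-$k$ arrivals, each followed by a send event. OPT earns $t(v_k+v_{k+1})$, while GREEDY earns at most $tv_{k+1}+\lceil s\rceil v_k$. Let $t\to\infty$. ∎

**Theorem 4.3:** *The following hold even if randomized algorithms are allowed in the definition of $\ell$.*

*(a) For $1\le s\le m$, we have $\ell(m,s)\ge\frac17(1/s-1/m)$.*

*(b) For every $s\ge1$, we have $\liminf_{m\to\infty}\ell(m,s)\ge1/N(s)$.*

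**Proof of (a):** Take $v_j=j$, $k=\min\{m,\lceil2s\rceil\}$ and $J=[1,k]$. Let $B_k\to\infty$ while all other $B_j$ equal 1. Then
$$\frac{F(J)-C(J)}{B_k}\to k-s,\qquad \frac{Z(J)}{B_k}\to\frac{k(k-1)}2+k^2\le\frac{3k^2}2 .$$
Theorem 4.1 gives $\ell(m,s)\ge2(k-s)/(3k^2)$. If $k=m$, then $m\le3s$ and this is at least $\frac29(1/s-1/m)$. Otherwise $2\le k/s\le3$, and it is at least $4/(27s)>1/(7s)$.

**Proof of (b):** Fix an integer $q\ge2$, and put $K=\lfloor qs\rfloor+1$. Let $m\ge q^K$, and choose distinct values between 1 and $1+1/q$. Let all $B_j$ equal $B$, where $B$ is so large that $C_j\le KB/q$. We measure load in units of $B$ packets and time in units of $B$ send events. An online queue then holds load at most $K/q$.

For $k\in[1,K]$ and a set $R$ of $n$ queues, with $n$ divisible by $q^{K-k+1}$, define the routine $P_k(R)$:

1. Let $n'=n/q$ units of time pass without arrivals.
2. Choose a uniformly random subset $R'\subseteq R$ of size $n'$, and inject one unit into each of its queues.
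3. With $k'=\min\{k-1+q,K\}$, run $P_{k'}(R'),P_{k'-1}(R'),\dots,P_{k+1}(R')$. This list is empty if $k'=k$.

The duration of $P_k(R)$ is $\tau_kn$, where $q\tau_k=1+\sum_{l=k+1}^{k'}\tau_l$. Put $u_k=(K-k)/q$. We have $q\tau_k\le N(u_k)$ by downward induction, because monotonicity of $N$ and (5) give, for $k\in[0,K]$,
$$\sum_{l=k+1}^{\min\{k+q,K\}}\frac{N(u_l)}q\le\int_{\max\{u_k-1,0\}}^{u_k}N=N(u_k)-1.\tag{10}$$

The following claim is proved below.

**Claim 4.1:** *Suppose that the expected load of $R$ is at most $kn/q+\eta$ when $P_k(R)$ starts, where $\eta\ge0$. Let $T$ be the duration of the call, and let $W$ be the time during it in which ALG sends nothing from $R$. Then the expected load of $R$ at the end is at most $(k-1)n/q+\eta+\mathbb E[W]+T/q$.*

Take a set $R$ of $n=q^K$ queues. Inject one unit into each, and run $P_q(R),\dots,P_1(R)$. By (10) with $k=0$, the total duration satisfies $T\le n(N(K/q)-1)$.

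An offline algorithm empties $R'$ in each step 1. It accepts all arrivals, which amount to $n+T$ units.

ALG sends $T-W$ units, where $W$ is now its total idle time. By repeated use of Claim 4.1, its expected final load is at most $\mathbb E[W]+T/q$. So it accepts at most $(1+1/q)T$ units in expectation. Taking the values into account,
$$\frac{\mathbb E[\mathrm{ALG}]}{\mathbb E[\mathrm{OPT}]}\le\Big(1+\frac1q\Big)^2\frac{T}{n+T}\le\Big(1+\frac1q\Big)^2\Big(1-\frac1{N(K/q)}\Big).$$
The right side tends to $1-1/N(s)$ as $q\to\infty$. ∎

**Proof of Claim 4.1:** We use downward induction on $k$. Split $W=W_1+W_3$ according to steps 1 and 3, and put $\eta'=\eta+\mathbb E[W_1]$. After step 1, the expected load of $R$ is at most $(k-1)n/q+\eta'$.

The set $R'$ is chosen independently of the loads. Hence after step 2 the expected loads of $R\setminus R'$ and $R'$ are at most
$$\frac{(k-1)(n-n')}q+\Big(1-\frac1q\Big)\eta'\qquad\text{and}\qquad\frac{k'n'}q+\frac{\eta'}q,$$
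respectively. When $k'=K$, the second bound follows from the queue sizes.

Let $W'$ be the time in step 3 during which ALG sends nothing from $R'$. Apply the induction hypothesis to the successive calls, if there are any. The final expected load of $R'$ is then at most
$$\frac{kn'}q+\frac{\eta'}q+\mathbb E[W']+\frac{T-n'}q .$$
Meanwhile the load of $R\setminus R'$ decreases by $W'-W_3$. Adding the two parts gives $(k-1)n/q+\eta'+\mathbb E[W_3]+T/q$, as required. ∎

**Theorem 4.4:** *Suppose that $n$ queues of offline size $B$ carry exactly $m$ distinct values, one value per queue. If a randomized online algorithm with queues of size $C$ is 1-competitive, then $C\ge\max\{(m+1)/2,\,H_n\}\,B$.*

**Proof:** Theorem 4.1, applied to one queue of each value, gives $mC\ge m(m+1)B/2$.

For the other bound, declare all queues active and inject $B$ packets into each. For $t=n-1,\dots,1$, issue $tB$ send events, deactivate a uniformly random active queue, and inject $B$ packets into each of the $t$ queues that remain active.

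OPT accepts everything by serving the queues that will remain active. So a 1-competitive algorithm must also accept everything, with probability one. Stage $t$ then raises the expected average length of its active queues by at least $B-tB/(t+1)=B/(t+1)$. The last active queue has expected length at least $H_nB$, and hence $C\ge H_nB$. ∎

## References

[1] G. Aggarwal, G. Goel, C. Karande, and A. Mehta. Online vertex-weighted bipartite matching and single-bid budgeted allocations. *Proc. SODA*, 2011. arXiv:1007.1271.

[2] S. Albers and M. Schmidt. On the performance of greedy algorithms in packet buffering. *SIAM J. Comput.* 35, 2005.

[3] K. Al-Bawani and A. Souza. Buffer overflow management with class segregation. *Inf. Process. Lett.* 113(4):145–150, 2013. arXiv:1103.6049.

[4] Y. Azar and Y. Richter. Management of multi-queue switches in QoS networks. *Algorithmica* 43, 2005.

[5] Y. Azar and A. Litichevskey. Maximizing throughput in multi-queue switches. *Algorithmica* 45, 2006.

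[6] A. Bar-Noy, A. Freund, S. Landa, and J. Naor. Competitive on-line switching policies. *Algorithmica* 36, 2003.

[7] M. Bienkowski. An optimal lower bound for buffer management in multi-queue switches. *Proc. SODA*, 2011. arXiv:1007.1535.

[8] N. Buchbinder, K. Jain, and J. Naor. Online primal-dual algorithms for maximizing ad-auctions revenue. *Proc. ESA*, 2007.

[9] P. Dietz and D. Sleator. Two algorithms for maintaining order in a list. *Proc. STOC*, 1987.

[10] R. Fleischer and H. Koga. Balanced scheduling toward loss-free packet queuing and delay fairness. *Algorithmica* 38, 2004.

[11] T. Itoh and S. Yoshimoto. Buffer management of multi-queue QoS switches with class segregation. arXiv:1304.3172, 2013.

[12] J. Kawahara, K. M. Kobayashi, and T. Maeda. Tight analysis of priority queuing for egress traffic. arXiv:1207.5959, 2012.

[13] A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *J. Combin. Theory Ser. B* 80, 2000.
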